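\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Parametrized Accelerated Methods,\\ by Comparison of Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods are tuned to a condition number that is seldom known. For quadratic objectives, Liu and Belkin showed that the Chebyshev, heavy ball and Nesterov iterations tolerate any guess: they converge exponentially in each eigen-space, and they beat gradient descent on all eigenvalues that the guess misses. We give a short proof of this theorem which uses no differentiation. The three methods and gradient descent obey one recurrence, with different values of a friction coefficient. One triangle inequality gives the rates. One induction, showing that less friction means less error as long as there is no overshoot, gives the comparison of the algorithms and the effect of changing the guess. The explicit formulas and worst case results of Liu and Belkin follow as well.
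\end{abstract}

\section{Introduction}

The coefficients of an accelerated gradient method are usually computed from the condition number $\kappa$ of the objective. In practice $\kappa$ has to be guessed, and one wants to know what a wrong guess does.

Liu and Belkin~\cite{LB} answered this question for least squares. They treat $\rho=1-1/\kappa$ as a free parameter in the Chebyshev semi-iterative method~\cite{GV}, the second-order Richardson (SOR) or heavy ball method~\cite{Frankel,Polyak}, and Nesterov's accelerated gradient descent (AGD)~\cite{Nesterov}. Their main result is that, for every $\rho$, these methods converge exponentially at explicit rates on the eigenvalues outside the assumed range, and are faster there than gradient descent~\cite[Theorems 8 and 9]{LB}. It rests on explicit expressions for the error polynomials~\cite[Theorem 2]{LB}.

The proof in~\cite{LB} solves each recurrence through auxiliary polynomials, and then estimates the resulting formulas by method and by regime. The comparisons of algorithms need the monotonicity of four auxiliary hyperbolic functions. The dependence on $\rho$ needs five further derivative computations.

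Part of this is known by other routes. Reading rates from characteristic roots is classical~\cite{Frankel,Polyak,LRP}, and Golub and Overton~\cite{GO} studied the Chebyshev and Richardson iterations with a mis-estimated spectrum. The shortest derivation of the explicit expressions that we know recognizes a combination of Chebyshev polynomials of the first and second kinds~\cite{BBG,PMPP,Pedregosa}. Nesterov's recurrence can be brought to heavy ball form by a rescaling~\cite{LB,Kindermann}. These devices shorten the way to the formulas, but the formulas still have to be compared. For the comparisons outside the assumed range, at every iteration, we know of no proof other than that of~\cite{LB}.

We compare the coefficients of the recurrences instead of their solutions. The tool is the passage to ratios of consecutive terms. This is the Riccati transformation, a standard device in the Sturm theory of difference equations (see, e.g.,~\cite{ST}).\\

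\noindent{\bf Our Contribution.}
\begin{itemize}
\item We prove the main theorem of~\cite{LB} in full (Theorem~\ref{thm:main}) from two lemmas of a few lines each. The principal simplification is Lemma~\ref{lem:compare}. It reduces the comparison of algorithms to $\tanh x<1$, and the effect of $\rho$ outside the assumed range to the fact that $\tanh$ is increasing.

\item Lemma~\ref{lem:expand} is the known two-kinds formula, written in terms of the characteristic roots. The formula is not new, but in this form it covers SOR and Nesterov's AGD together, and real, double and complex roots need no separate estimates. The two lemmas also yield the explicit expressions and the rest of Theorems 2--10 of~\cite{LB}. No result of~\cite{LB} is assumed.
\end{itemize}

\noindent{\bf Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:methods} puts the algorithms in a common form. Section~\ref{sec:rep} states the explicit expressions, Section~\ref{sec:strong} the worst case results, and Section~\ref{sec:param} the main theorem. The theorems are proved in the Appendix.

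\section{Preliminaries and Notations}\label{sec:prelim}

Let $X$ be a bounded operator between Hilbert spaces with $\|X^*X\|\le\beta$, and let $w^*$ minimize $f(w)=\frac12\|y-Xw\|^2$. The gradient step $G(w)=w-\nabla f(w)/\beta$ satisfies
\[
G(w)-w^*=B(w-w^*),\qquad B:=I-X^*X/\beta .
\]
The operator $B$ is self-adjoint with spectrum in $[0,1]$. For each method below, the error $\xi_k=w_k-w^*$ equals $P_k(B)\xi_0$ for a polynomial $P_k$. Thus $k$ steps multiply the error in the eigen-space of $\mu$ by $P_k(\mu)$.

The parameter $\rho\in(0,1)$ is arbitrary. As in~\cite{LB}, we call $[0,\rho]$ the \emph{strongly convex regime} and $(\rho,1)$ the \emph{non-strongly convex regime}.

\begin{defi}[Angles]
For $\mu\in[0,1]$, let
\[
\cosh\Delta=1/\rho,\qquad \cosh\Lambda=1/\sqrt\rho,\qquad
\cosh\Theta=\mu/\rho,\qquad \cosh\Psi=\sqrt{\mu/\rho},
\]
with $\Delta,\Lambda>0$. For $\mu\ge\rho$ take $\Theta,\Psi\ge0$. For $\mu<\rho$ take $\Theta=i\theta$ and $\Psi=i\psi$ with $\theta,\psi\in(0,\pi/2]$.
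\end{defi}

Then $\tanh\Delta=\sqrt{1-\rho^2}$ and $\tanh\Lambda=\sqrt{1-\rho}$. If $\mu<1$, then $\operatorname{Re}\Theta<\Delta$ and $\operatorname{Re}\Psi<\Lambda$.

\begin{defi}[Chebyshev Polynomials and Chebyshev Number]
The polynomials $C_k$ are defined by $C_k(\cosh x)=\cosh kx$, so that $C_{k+1}(z)=2zC_k(z)-C_{k-1}(z)$. The Chebyshev number of a polynomial $P$ is $Ch_\rho(P)=\max_{\mu\in[0,\rho]}|P(\mu)|$.
\end{defi}

\section{Momentum-based Methods as One Recurrence}\label{sec:methods}

Every method starts with $w_1=G(w_0)$. We check that, in each case, the numbers $p_k=P_k(\mu)$ satisfy
\begin{equation}\label{eq:rec}
(1+t_k)\,p_{k+1}=2\mu\,p_k-(1-t_k)\,c\,p_{k-1}\quad(k\ge1),\qquad p_0=1,\quad p_1=\mu,
\end{equation}
with the following data. We call $t_k\in(0,1]$ the \emph{friction}.
\begin{center}
\begin{tabular}{llll}
\hline
Method & Polynomial & $t_k$ & $c$\\
\hline
Gradient descent & $\mu^k$ & $1$ & arbitrary\\
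Chebyshev & $P_k^*$ & $\tanh\Delta\,\tanh k\Delta$ & $1$\\
SOR & $R_k$ & $\tanh\Delta$ & $1$\\
Nesterov's AGD & $N_k$ & $\tanh\Lambda$ & $\mu$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Gradient Descent.} Here $w_{k+1}=G(w_k)$, so $p_{k+1}=\mu p_k$.\\

\noindent{\bf Chebyshev Method.} This is the method with polynomials $P_k^*(\mu)=C_k(\mu/\rho)/C_k(1/\rho)$. The recurrence for $C_k$ reads
\[
\cosh((k+1)\Delta)\,p_{k+1}=2\mu\cosh\Delta\,\cosh(k\Delta)\,p_k-\cosh((k-1)\Delta)\,p_{k-1}.
\]
Dividing by $\cosh\Delta\cosh k\Delta$ gives Eq.~\eqref{eq:rec}.\\

\noindent{\bf Second-order Richardson Method.} Here $w_{k+1}=\gamma G(w_k)+(1-\gamma)w_{k-1}$ with $\gamma=2/(1+\sqrt{1-\rho^2})$. So $p_{k+1}=\gamma\mu p_k+(1-\gamma)p_{k-1}$, and multiplying by $2/\gamma$ gives Eq.~\eqref{eq:rec}.\\

\noindent{\bf Nesterov's AGD.} Here $w_{k+1}=G(\gamma' w_k+(1-\gamma')w_{k-1})$ with $\gamma'=2/(1+\sqrt{1-\rho})$. So $p_{k+1}=\gamma'\mu p_k+(1-\gamma')\mu p_{k-1}$, and multiplying by $2/\gamma'$ gives Eq.~\eqref{eq:rec}.

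\section{Spectral-level Representation}\label{sec:rep}

For constant friction $t$, the characteristic equation $(1+t)z^2-2\mu z+(1-t)c=0$ has the roots
\begin{equation}\label{eq:quad}
a,b=\frac{\mu\pm\sqrt{\mu^2-(1-t^2)c}}{1+t}.
\end{equation}
For SOR we have $(1-t^2)c=\rho^2$ and $1+t=\rho e^{\Delta}$. For Nesterov's AGD we have $(1-t^2)c=\rho\mu$ and $1+t=\sqrt\rho\,e^{\Lambda}$. Therefore
\begin{equation}\label{eq:roots}
a,b=e^{-\Delta\pm\Theta}\quad\text{(SOR)},\qquad\qquad
a,b=\sqrt\mu\,e^{-\Lambda\pm\Psi}\quad\text{(Nesterov)}.
\end{equation}
In both cases $|a|\ge|b|$, and $a\ge b>0$ when $\mu\ge\rho$. In terms of the roots for SOR,
\begin{equation}\label{eq:cheb}
P_k^*(\mu)=\frac{\cosh k\Theta}{\cosh k\Delta}=\frac{a^k+b^k}{1+e^{-2k\Delta}}.
\end{equation}

\begin{thm}[{Explicit expressions; \cite[Theorem 2]{LB}}]\label{thm:explicit}
For $\mu\in[0,1]$ and $k\ge0$,
\begin{align*}
R_k(\mu)&=e^{-k\Delta}\,(\cosh k\Theta+\tanh\Delta\,\coth\Theta\,\sinh k\Theta),\\
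N_k(\mu)&=\mu^{k/2}e^{-k\Lambda}\,(\cosh k\Psi+\tanh\Lambda\,\coth\Psi\,\sinh k\Psi).
\end{align*}
At $\mu=\rho$ the brackets are read as $1+k\tanh\Delta$ and $1+k\tanh\Lambda$. For $\mu<\rho$ they equal $\cos k\theta+\tanh\Delta\cot\theta\sin k\theta$ and $\cos k\psi+\tanh\Lambda\cot\psi\sin k\psi$.
\end{thm}

\begin{remark}
None of the later proofs uses these expressions.
\end{remark}

\section{Analysis in the Strongly Convex Regime}\label{sec:strong}

If the guess $\rho$ does bound the spectrum of $B$, the relevant quantity is the Chebyshev number. For the first two methods its study goes back to~\cite{GV}.

\begin{thm}[{Worst case rates; \cite[Theorems 3 and 4]{LB}}]\label{thm:worst}
For $k\ge1$ and $P_k\in\{P_k^*,R_k,N_k\}$ we have $Ch_\rho(P_k)=P_k(\rho)$, where
\[
P_k^*(\rho)=\frac1{\cosh k\Delta},\qquad
R_k(\rho)=\frac{1+k\tanh\Delta}{e^{k\Delta}},\qquad
N_k(\rho)=\rho^{k/2}\,\frac{1+k\tanh\Lambda}{e^{k\Lambda}}.
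\]
For $k\ge2$,
\[
0<Ch_\rho(P_k^*)<Ch_\rho(R_k)<Ch_\rho(N_k)<\rho^k<1.
\]
\end{thm}

\noindent{\bf Exponential rates.} Put $\tilde\Delta=\log\frac{1+e^{2\Lambda}}2$. Then $e^{\tilde\Delta}=e^\Lambda/\sqrt\rho=(1+\sqrt{1-\rho})/\rho$, whereas $e^\Delta=(1+\sqrt{1-\rho^2})/\rho$, so $0<\tilde\Delta<\Delta$. By Theorem~\ref{thm:worst}, $e^{k\delta}P_k^*$ and $e^{k\delta}R_k$ tend to $0$ uniformly on $[0,\rho]$ when $\delta<\Delta$, and so does $e^{k\delta}N_k$ when $\delta<\tilde\Delta$. When $\delta\ge\tilde\Delta$, it gives $e^{k\delta}N_k(\rho)\to\infty$. These are Theorems 6 and 7 of~\cite{LB}.

\section{Parametrized Accelerated Methods}\label{sec:param}

We now let the spectrum of $B$ extend beyond the guess $\rho$.

\subsection{Convergence and Acceleration for Every Parameter}

\begin{thm}[{Main theorem; \cite[Theorems 8 and 9]{LB}}]\label{thm:main}
Let $\rho\in(0,1)$, $\mu\in[0,1)$ and $P_k\in\{P_k^*,R_k,N_k\}$. Define $q\in[0,1)$ by
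\[
q=e^{-(\Delta-\operatorname{Re}\Theta)}\ \text{ for $P_k^*$ and $R_k$},\qquad
q=\sqrt\mu\,e^{-(\Lambda-\operatorname{Re}\Psi)}\ \text{ for $N_k$}.
\]
\begin{itemize}
\item[(a)] For $k\ge1$ we have $|P_k(\mu)|\le(k+1)q^k$, and also $P_k(\mu)\ge q^k/2>0$ if $\mu\ge\rho$. In particular, for $\mu\in(\rho,1)$ and $k\to\infty$,
\begin{align*}
e^{k\delta}P_k^*(\mu)\to0\ \text{ and }\ e^{k\delta}R_k(\mu)&\to0\qquad\text{for all }\delta\in[0,\Delta-\Theta),\\
e^{k\delta}N_k(\mu)&\to0\qquad\text{for all }\delta\in[0,\Lambda-\Psi).
\end{align*}
\item[(b)] For $\mu\in[\rho,1)$ and $k\ge2$,
\[
0<P_k^*(\mu)<R_k(\mu)<\mu^k<1,\qquad 0<N_k(\mu)<\mu^k<1 .
\]
\end{itemize}
\end{thm}

The order in (b) is the order of the frictions in the table of Section~\ref{sec:methods}.

\begin{remark}
The condition $k\ge2$ is absent from Theorems 4 and 9 of~\cite{LB}, but strict inequalities require it, since all four methods take the same first step.
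\end{remark}

\begin{remark}
By (a), $q$ is the exact rate on $(\rho,1)$. Liu and Belkin conjecture that Nesterov's AGD is asymptotically the slowest of the three accelerated methods in this regime. Read as a claim about $k\to\infty$ for all fixed $\rho<\mu$, this is false. At $\rho=1/4$ and $\mu=1/2$, Eq.~\eqref{eq:quad} gives $q=\frac{2+\sqrt2}{4+2\sqrt3}<0.46$ for Nesterov's AGD, and $q=\frac{2+\sqrt3}{4+\sqrt{15}}>0.47$ for the other two.
\end{remark}

\subsection{Changing the Acceleration Parameter}

Raising $\rho$ lowers the friction. This helps on the eigenvalues that remain beyond $\rho$, at the price of a larger Chebyshev number.

\begin{thm}[{Effect of the parameter; \cite[Theorem 10]{LB}}]\label{thm:param}
Let $0<\rho_1<\rho_2<1$ and $k\ge2$. Fix one of the three accelerated methods, and let $P_k^{[i]}$ be its polynomial for the parameter $\rho_i$. Then
\[
P_k^{[2]}(\mu)<P_k^{[1]}(\mu)\ \text{ for all }\mu\in[\rho_2,1),\qquad\text{and}\qquad
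Ch_{\rho_1}(P_k^{[1]})<Ch_{\rho_2}(P_k^{[2]}).
\]
\end{thm}

The endpoint $\mu=1$ must be excluded, because all the polynomials equal $1$ there.

\appendix
\section{Appendix: Proof of Theorems}

The proof of the main theorem consists of the next two lemmas and Section~\ref{sec:pfmain}.

\begin{lemma}[Positive expansion]\label{lem:expand}
If the friction is a constant $t\in(0,1]$, the solution of Eq.~\eqref{eq:rec} is
\[
p_k=\frac{1-t}{2}\,(a^k+b^k)+t\sum_{j=0}^k a^jb^{k-j}.
\]
Thus $p_k$ is a combination of the monomials $a^jb^{k-j}$ with nonnegative weights of total $1+kt$, and $a^k$ has weight at least $1/2$.
\end{lemma}

\begin{proof}
In terms of the roots, the recurrence is $p_{k+1}-ap_k=b(p_k-ap_{k-1})$. It holds for $a^k$ and for $b^k$. It holds for $h_k=\sum_{j=0}^k a^jb^{k-j}$ because $h_k-ah_{k-1}=b^k$. Finally, the stated combination equals $1$ at $k=0$ and $\frac{1+t}2(a+b)=\mu$ at $k=1$.
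\end{proof}

\begin{lemma}[Less friction, less error]\label{lem:compare}
Let $0<\mu<1$ and $c\ge\mu$. Let $(p_k)$ and $(\tilde p_k)$ solve Eq.~\eqref{eq:rec} with these $\mu,c$ and with frictions $0<t_k<\tilde t_k\le1$. If all $p_k$ are positive, then $p_k<\tilde p_k$ for every $k\ge2$.
\end{lemma}

\begin{proof}
For the ratios $r_k=p_k/p_{k-1}>0$, Eq.~\eqref{eq:rec} becomes
\[
r_{k+1}=F(t_k,r_k),\qquad F(t,r):=\mu-\frac{1-t}{1+t}\Big(\frac cr-\mu\Big).
\]
For $0<r\le\mu$ the bracket is at least $1-\mu>0$. So on $(0,1]\times(0,\mu]$ the function $F$ is at most $\mu$, strictly increasing in $t$, and nondecreasing in $r$. The ratios of both sequences start at $r_1=\tilde r_1=\mu$. If $0<r_j\le\tilde r_j\le\mu$ for all $j\le k$, then $\tilde p_k>0$ and
\[
0<r_{k+1}=F(t_k,r_k)<F(\tilde t_k,\tilde r_k)=\tilde r_{k+1}\le\mu .
\]
By induction $r_k<\tilde r_k$ for all $k\ge2$. Hence $p_k=r_1\cdots r_k<\tilde r_1\cdots\tilde r_k=\tilde p_k$.
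\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\begin{proof}
By Eq.~\eqref{eq:roots}, $a,b=ge^{\pm x}$, where $(g,x)$ is $(e^{-\Delta},\Theta)$ or $(\sqrt\mu\,e^{-\Lambda},\Psi)$. If $x=0$, Lemma~\ref{lem:expand} gives $p_k=g^k(1+kt)$. Otherwise, summing its geometric series gives
\[
p_k=g^k\Big((1-t)\cosh kx+t\,\frac{\sinh(k+1)x}{\sinh x}\Big)=g^k(\cosh kx+t\coth x\,\sinh kx).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{sec:pfworst}
\begin{proof}
For $P_k^*$, the first claim follows from Eq.~\eqref{eq:cheb} and $|\cos k\theta|\le1$. For $R_k$ and $N_k$, Lemma~\ref{lem:expand} gives $|p_k|\le(1+kt)|a|^k$, with equality at $\mu=\rho$, where $a=b>0$. By Eq.~\eqref{eq:roots}, the maximum of $|a|$ over $[0,\rho]$ is attained at $\rho$. This proves the first claim and the stated values.

The double root at $\mu=\rho$ is $\rho/(1+t)$. So for these two methods the binomial theorem gives
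\begin{equation}\label{eq:gain}
\frac{\rho^k}{P_k(\rho)}=\frac{(1+t)^k}{1+kt}=1+\sum_{j=2}^k\binom kj\frac{t^{j-1}}{k+1/t}.
\end{equation}
For $k\ge2$ the right side exceeds $1$ and is strictly increasing in $t$. Since $\sqrt{1-\rho^2}>\sqrt{1-\rho}$, we get $R_k(\rho)<N_k(\rho)<\rho^k$. The remaining inequality $P_k^*(\rho)<R_k(\rho)$ is a case of Theorem~\ref{thm:main}(b), proved independently below.
\end{proof}

\begin{remark}
Fix $k$ and let $\epsilon=1-\rho\to0$. Eq.~\eqref{eq:gain} gives $P_k(\rho)=1-k\epsilon-\binom k2t^2+o(\epsilon)$, where $t^2\sim2\epsilon$ for SOR and $t^2=\epsilon$ for Nesterov's AGD. Also $\Delta^2\sim2\epsilon$. Hence $P_k^*(\rho)$ and $R_k(\rho)$ are $1-k^2\epsilon+o(\epsilon)$, and $N_k(\rho)=1-\frac12(k^2+k)\epsilon+o(\epsilon)$, against $\rho^k=1-k\epsilon+o(\epsilon)$. This is Theorem 5 of~\cite{LB}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
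\begin{proof}
(a) By Eq.~\eqref{eq:roots}, $q=|a|\ge|b|$. The triangle inequality in Lemma~\ref{lem:expand} bounds $|R_k(\mu)|$ and $|N_k(\mu)|$ by $(1+kt)q^k$, and in Eq.~\eqref{eq:cheb} it bounds $|P_k^*(\mu)|$ by $2q^k$. Both bounds are at most $(k+1)q^k$. If $\mu\ge\rho$, then $a,b>0$, and keeping only the term $a^k$ gives $P_k(\mu)\ge q^k/2>0$.

(b) All the sequences are positive by (a). Apply Lemma~\ref{lem:compare} with $c=1$ to each of the inequalities $\tanh\Delta\tanh k\Delta<\tanh\Delta<1$, and with $c=\mu$ to $\tanh\Lambda<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}
\begin{proof}
As $\rho$ increases, $\Delta$ and $\Lambda$ strictly decrease, and hence so do the frictions of all three methods. For $\mu\in[\rho_2,1)$ the sequence $P_k^{[2]}(\mu)$ is positive by Theorem~\ref{thm:main}(a), so Lemma~\ref{lem:compare} gives the first inequality. The second says that $P_k(\rho)$ strictly increases with $\rho$. This is clear for $P_k^*(\rho)=1/\cosh k\Delta$. For $R_k$ and $N_k$ it holds because $\rho^k$ increases while the right side of Eq.~\eqref{eq:gain} decreases.
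\end{proof}

\end{document}
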